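# Infinitely Divisible Noise Without Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Laplace or Arete noise is divided among the users of a secure aggregation protocol, a few users supply almost all of it. If instead every share is small, the total is essentially Gaussian, and Gaussian noise does not give pure differential privacy. On the real line, large shares are necessary.

Secure aggregation, however, uses modular arithmetic. We show that Gaussian shares, aggregated under several moduli, give $\varepsilon$-differential privacy with the error of the Laplace mechanism up to a constant factor. For $n$ users and $9/n\le\varepsilon\le1$, the optimal error with $k$ modular coordinates is $\Theta\big((\varepsilon n)^{2^{-k}}/\varepsilon\big)$, with constants independent of $k$. For $(\varepsilon,\delta)$-differential privacy, $\varepsilon n$ is replaced by $\min\{\varepsilon n,\ln(\varepsilon/\delta)\}$. In the low privacy regime, $\Theta(\varepsilon+\log\log n)$ coordinates are necessary and sufficient for error exponentially small in $\varepsilon$.

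## 1 Introduction

*Differential privacy* limits what a released statistic reveals about any one person. In *federated* data analysis the statistic is often a sum $x=\sum_{i=1}^n x_i$ of values $x_i\in[0,1]$ held by different users, computed by secure aggregation (Bonawitz et al., 2017). No trusted party is available to add noise, so each user adds a share of it. This works for any number of users if the noise distribution is *infinitely divisible*.

The Laplace distribution can be divided in this way. So can the Arete distribution of Pagh and Stausholm (2022), whose variance is exponentially small in the privacy parameter $\varepsilon$. Both use Gamma shares, and both are divided very unevenly: as $n$ grows, the largest share does not shrink. In the language of Lévy processes, the noise consists of jumps. A protocol that checks the range of each message must therefore accept large values, and dishonest users can send such values at will.

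We ask whether the jumps are needed. On the real line they are, as the next statement shows (see Appendix C). Throughout, $L=\ln(\varepsilon/\delta)$, with $L=\infty$ if $\delta=0$.

**Proposition 1.** *Let $\varepsilon\le1$ and $L\ge9$. Suppose $Z$ is a sum of independent shares in $[-B,B]$ and $x+Z$ is $(\varepsilon,\delta)$-differentially private. Then $\operatorname{Var}[Z]\ge Le^{-16\varepsilon B}/(36\varepsilon^2)$.*

So bounded shares never give pure privacy, and small shares cannot improve on the variance of the Gaussian mechanism by more than a constant factor. In this paper we show that both obstacles disappear in modular arithmetic, and we determine how many moduli it takes to remove them.

### The Wrapped Gaussian Mechanism

Let $\mathbb T^k=\mathbb R^k/\mathbb Z^k$. We treat arithmetic on real numbers as exact.

**Definition 2.** A *wrapped Gaussian mechanism of dimension $k$* consists of a vector $\omega\in\mathbb R^k$, a positive definite matrix $\Sigma$ and a measurable decoder $D:\mathbb T^k\to\mathbb R$. For a sum $x\in[0,n]$ it releases
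$$Y_x=(x\omega+G)\bmod 1,\qquad G\sim N(0,\Sigma).$$
It is *$(\varepsilon,\delta)$-differentially private* if $\Pr[Y_x\in S]\le e^\varepsilon\Pr[Y_{x'}\in S]+\delta$ for all measurable $S$ and all $|x-x'|\le1$. It has *error $\alpha$* if $\Pr[|D(Y_x)-x|\le\alpha]\ge2/3$ for every $x$. Its *mean squared error* is $\sup_x\mathbb E(D(Y_x)-x)^2$.

To run the mechanism, user $i$ submits $x_i\omega+N(0,\Sigma/n)$ for aggregation modulo 1. Privacy is required of the whole aggregate, so the party who decodes need not be trusted.

Here is why wrapping helps. The logarithm of a Gaussian density has slope $-z/\sigma^2$, which is unbounded. After reduction modulo $M$, the slope is at most $M/(2\sigma^2)$ in absolute value. A modulus $M$ thus allows pure privacy with $\sigma\approx\sqrt{M/\varepsilon}$. A single modulus must be of order $n$, which gives error $\sqrt{n/\varepsilon}$. But once $x$ is known to this accuracy, a second coordinate only needs a modulus of order $\sqrt{n/\varepsilon}$, and can use less noise. In units of $1/\varepsilon$, each new coordinate takes the square root of the error.

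### Main Results

Our main theorem says that this repeated square root can be sustained, and that no choice of frequencies, correlations or decoder does better. It is proved in Section 4.

**Theorem 3.** *Let $0<\varepsilon\le1$, $\delta\ge0$ and $R=\min\{\varepsilon n,L\}\ge9$. For every $k\ge1$, the optimal error of an $(\varepsilon,\delta)$-differentially private wrapped Gaussian mechanism of dimension $k$ is*
$$\Theta\big(R^{2^{-k}}/\varepsilon\big),$$
*with absolute implied constants. The lower bound holds even if $x$ is restricted to integers. Dimension $k=\lceil\log_2\log_2R\rceil$ suffices for mean squared error $O(1/\varepsilon^2)$.*

For $k=1$ and large $n$ this is the familiar error $\sqrt L/\varepsilon$ of the Gaussian mechanism. One more coordinate gives $L^{1/4}/\varepsilon$. Matching the Laplace mechanism up to a constant under pure privacy takes $\log_2\log_2(\varepsilon n)\pm O(1)$ coordinates.

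Gaussian shares can also give exponentially small error, the feature for which the Arete distribution was designed. We show this in Section 5.

**Theorem 4.** *There are constants $c,C>0$ such that, for all $\varepsilon\ge1$ and $n\ge9$, some $\varepsilon$-differentially private wrapped Gaussian mechanism of dimension $O(\varepsilon+\log\log n)$ has mean squared error at most $Ce^{-c\varepsilon}$. Conversely, for any fixed $c,C>0$, these privacy and error guarantees require dimension $\Omega(\varepsilon+\log\log n)$.*

**Discussion of Small Shares.** Dividing the noise evenly has two benefits. The first concerns dropout. If only a fraction $\rho>0$ of the shares arrives, our pure mechanisms remain $(\varepsilon/\rho)$-differentially private, by Lemma 5. In contrast, half of the shares of a Laplace variable sum to a variable with unbounded density, which is not $\varepsilon$-differentially private for any $\varepsilon$.

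The second concerns poisoning. Our shares can be truncated so that $t\le\sqrt n/\ln n$ dishonest users cause error at most $t+O(1/\varepsilon)$ (Appendix A). They could cause error $t$ just by lying about their inputs.

We have not optimized constants. In particular, our exponent $c$ is far below the value $2/3$ that is attainable with jumps.

## 2 Related Works

Goryczka and Xiong (2017) compare ways of dividing Laplace noise. For large $\varepsilon$, the optimal variance of additive noise is $\Theta(e^{-2\varepsilon/3})$, attained by the Staircase mechanism (Geng and Viswanath, 2016). Pagh and Stausholm (2022) gave an infinitely divisible distribution with variance $O(e^{-\varepsilon/4})$, and Harrison and Manurangsi (2025) reached the optimal order. All of these divisions use unbounded shares.

Sums of small shares appear in the binomial mechanism (Dwork et al., 2006), the distributed discrete Gaussian (Kairouz et al., 2021) and the Skellam mechanism (Agarwal et al., 2021). These aim to match the Gaussian mechanism. Where they reduce modulo an integer, the privacy analysis treats the reduction as post-processing, as does the layered aggregation of Azimi-Abarghouyi (2026). Bonawitz et al. (2019) use wrapped normal distributions to tune quantization, and Ghazi et al. (2019) use truncated Laplace noise that is log-Lipschitz modulo an integer. That reduction modulo a lattice flattens a Gaussian is well known (Micciancio and Regev, 2007). We know of no earlier work that uses wrapping to improve the order of the error of Gaussian noise.

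Recovering a number from noisy residues, from coarse to fine, is an old idea. Our decoder is of the kind used in phase estimation (Kitaev, 1995; Kimmel et al., 2015). Joseph et al. (2019) use residues at several scales for locally private mean estimation, and Vaishampayan and Costa (2003) use curves on tori as analog codes. Scales that grow doubly exponentially occur in the recursive shuffle protocol of Balle et al. (2020). That protocol splits each input into $O(\log\log n)$ parts and gives approximate privacy, with an error that depends on $\delta$.

## 3 The Wrapped Gaussian Distribution

We need one sufficient and one necessary condition for privacy. Appendix B lists the standard facts that we use. We write $|\cdot|$ for the Euclidean norm.

### 3.1 Bounds on the Density

Let $\varphi$ be the density of $N(0,\sigma^2)$. After reduction modulo $M$, the density is $F(y)=\sum_{m\in\mathbb Z}\varphi(y+mM)$.

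**Lemma 5.** *For all $y,y'\in\mathbb R$,*
$$\left|\ln\frac{F(y)}{F(y')}\right|\le\min\left\{\frac{M|y-y'|}{2\sigma^2},\ \frac{M^2}{8\sigma^2}\right\}.$$

*Proof.* Put $\mu(y)=-\sigma^2F'(y)/F(y)=\sum_m(y+mM)\varphi(y+mM)/F(y)$. For $0\le y\le M/2$, pairing the terms in two ways gives
$$\mu(y)-y=\frac M{F(y)}\sum_{m\ge1}m\big(\varphi(y+mM)-\varphi(y-mM)\big)\le0,$$
$$\mu(y)-y+\frac M2=\frac M{F(y)}\sum_{m\ge0}\Big(m+\frac12\Big)\big(\varphi(y+mM)-\varphi(y-(m+1)M)\big)\ge0.$$
So $y-M/2\le\mu(y)\le y$. Hence $|\mu|\le M/2$ on $[0,M/2]$, and the integral of $\mu$ over any subinterval has absolute value at most $M^2/8$. Both bounds follow, since $F$ is even and $M$-periodic. ∎

### 3.2 The Lattice Form

Multiplying by $\Sigma^{-1/2}$ puts any wrapped Gaussian mechanism in the form
$$Y_x=(xv+g)\bmod\Lambda,\qquad g\sim N(0,I_k),$$
where $\Lambda=\Sigma^{-1/2}\mathbb Z^k$. The dual lattice $\Lambda^*$ consists of the vectors $w$ with $\langle w,z\rangle\in\mathbb Z$ for all $z\in\Lambda$. For such $w$, the number $\langle w,Y_x\rangle$ is well defined modulo 1.

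The lower bounds are proved under the following assumption.

> **(A)** The mechanism is $(\varepsilon,\delta)$-differentially private for integer sums, and either $\delta=0$, or $\varepsilon\le1$ and $L\ge9$.

**Lemma 6.** *Assume (A). Let $w\in\Lambda^*$ have length $s\in(0,1/24]$, and let $\theta=\operatorname{dist}(\langle w,v\rangle,\mathbb Z)$. Then $\theta\le128\,\varepsilon s\max\{s,L^{-1/2}\}$.*

*Proof.* Suppose $\theta>0$. Let $u=\min\{1/(8s),\sqrt L\}\ge3$ and $m=\lceil2us/\theta\rceil$. If $m\ge2$, then $m\theta\le4us\le1/2$. If $m=1$, then $m\theta\le1/2$ as well. Thus $\operatorname{dist}(m\langle w,v\rangle,\mathbb Z)=m\theta\ge2us$.

Let $S=\{y:\operatorname{dist}(\langle w,y\rangle,\mathbb Z)\le s\}$. Since $\langle w,g\rangle\sim N(0,s^2)$, we have $\Pr[Y_0\in S]\ge1/2$ and $\Pr[Y_m\in S]\le e^{-u^2/2}$. Group privacy gives
$$\tfrac12e^{-m\varepsilon}\le e^{-u^2/2}+e^{-L}\le2e^{-u^2/2},$$
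so $m\varepsilon\ge u^2/2-\ln4\ge u^2/4$.

If $m\ge2$, then $\theta\le4us/m\le16\varepsilon s/u$, which implies the claim. If $m=1$, then $\varepsilon\ge u^2/4>1$. By (A) we have $\delta=0$, so $u=1/(8s)$ and $128\varepsilon s^2\ge1/2\ge\theta$. ∎

## 4 Proof of Main Theorem

Section 4.1 constructs the mechanism. Section 4.2 proves the lower bound by setting two requirements against each other. Privacy forces $v$ to lie close to subspaces spanned by short lattice vectors, while accuracy forbids multiples of $v$ to come close to the lattice. Section 4.3 combines the results.

### 4.1 A Cascade of Moduli

Let $\varepsilon,\delta,R$ be as in Theorem 3, and put $A=R^{2^{-k}}$. Define
$$\sigma_j=2^{2j+5}A^{2^{j-1}}\quad(1\le j\le k),\qquad M_j=2^{-j}\sigma_j^2\quad(1\le j<k),\qquad M_k=2^{3k+10}\varepsilon n.$$
For $2\le j\le k$ these parameters satisfy
$$M_j\ge8M_{j-1},\qquad M_{j-1}/4=2^j\sigma_j.\tag{1}$$
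If $R=\varepsilon n$, then $M_k=2^{-k}\sigma_k^2$ too.

Let $X=\varepsilon x$. The *cascade* releases
$$y_j=(X+Z_j)\bmod M_j,\qquad j=1,\dots,k,$$
with independent $Z_j\sim N(0,\sigma_j^2)$. Dividing coordinate $j$ by $M_j$ gives the form in Definition 2. The decoder sets $a_{k+1}=0$. For $j=k,\dots,1$ it lets $a_j$ be a point of $y_j+M_j\mathbb Z$ nearest to $a_{j+1}$. It returns $a_1/\varepsilon$.

**Lemma 7.** *The cascade is $(\varepsilon,\delta)$-differentially private. If $R=\varepsilon n$, it is $(\varepsilon/2)$-differentially private.*

*Proof.* Neighboring sums change $X$ by at most $\varepsilon$. By Lemma 5, a coordinate with $M_j=2^{-j}\sigma_j^2$ has privacy loss at most $2^{-j-1}\varepsilon$. These losses add up to less than $\varepsilon/2$, which settles the case $R=\varepsilon n$.

If $R=L$, it remains to show that coordinate $k$ is $(\varepsilon/2,\delta)$-differentially private. This is true even before reduction. The privacy loss is then $\ell=\mu^2/2+\mu\xi$, where $\xi\sim N(0,1)$ and $\mu\le\varepsilon/\sigma_k\le\varepsilon/(128\sqrt L)$. The additive term needed is
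$$\mathbb E(1-e^{\varepsilon/2-\ell})_+\le\mathbb E(\ell-\varepsilon/2)_+\le\mu\,\mathbb E\Big(\xi-\frac{\varepsilon}{4\mu}\Big)_+\le\mu e^{-\varepsilon^2/(32\mu^2)}\le\varepsilon e^{-L}=\delta.\qquad∎$$

The next lemma holds for every outcome of the noise.

**Lemma 8.** $\;|a_1-X|\le5\max\{|Z_j|:\ j=1\text{ or }|Z_j|\ge2^j\sigma_j\}$, *where $j$ ranges over $1,\dots,k$.*

*Proof.* Put $Z_{k+1}=-X$, so that $a_{k+1}=X+Z_{k+1}$. If $a_{j+1}=X+Z_{j+1}$ and $|Z_{j+1}-Z_j|<M_j/2$, then $a_j=X+Z_j$. If this inequality holds for every $j$, then $a_1-X=Z_1$.

Otherwise, let $J$ be the largest index at which it fails, and let $z=\max\{|Z_J|,|Z_{J+1}|\}\ge M_J/4$. Step $j$ moves the estimate by at most $M_j/2$, so
$$|a_1-X|\le|Z_{J+1}|+\sum_{j\le J}M_j/2\le z+M_J\le5z.$$
Since $|Z_{k+1}|<M_k/4$, we have $z=|Z_i|$ for some $i\le\min\{J+1,k\}$. If $i\ge2$, then $z\ge M_{i-1}/4=2^i\sigma_i$ by (1). ∎

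**Corollary 9.** *The cascade has error $1280A/\varepsilon$. If $k=\lceil\log_2\log_2R\rceil$, then $\mathbb E|a_1-X|^4=O(1)$. The moment bound holds for any noise variables, dependent or not, that satisfy $\Pr[|Z_j|\ge u\sigma_j]\le Ke^{-u^2/K}$ for all $u\ge0$ and a fixed constant $K$.*

*Proof.* By Chebyshev's inequality, the probability that $|Z_j|\ge2^j\sigma_j$ for some $j\ge1$ is at most $\sum_j4^{-j}\le1/3$. Outside this event, Lemma 8 gives $|a_1-X|\le10\sigma_1=1280A$.

For the stated $k$ we have $A\le2$, so $\sigma_j^4\le2^{8j+20+2^{j+1}}$. By Lemma 8 and the Cauchy–Schwarz inequality,
$$\mathbb E|a_1-X|^4=O\Big(\sigma_1^4+\sum_{j\ge2}2^{8j+20+2^{j+1}}e^{-4^j/(2K)}\Big)=O(1).\qquad∎$$

### 4.2 Bounds from a Reduced Basis

Consider any mechanism in lattice form that satisfies (A). Only integer sums are used in this subsection.

Every lattice has a reduced basis in the sense of Lenstra, Lenstra and Lovász (1982). Listing such a basis of $\Lambda^*$ in reverse order, we obtain a basis $w_1,\dots,w_k$ of $\Lambda^*$, an orthonormal basis $e_1,\dots,e_k$ of $\mathbb R^k$ and numbers $s_i>0$ such that
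$$w_i=s_ie_i+\sum_{l>i}\mu_{il}s_le_l,\qquad|\mu_{il}|\le\tfrac12,\qquad s_{i+1}\le2s_i.\tag{2}$$
Let $b_1,\dots,b_k$ be the dual basis of $\Lambda$, and let $H_j=\operatorname{span}(e_1,\dots,e_j)$, with $H_0=\{0\}$. By (2), $b_i\in H_i$ and $\langle b_i,e_i\rangle=1/s_i$.

Changing $v$ by a vector of $\Lambda$ does not affect $Y_x$ for integer $x$. We may therefore assume $|\langle w_i,v\rangle|\le1/2$ for all $i$. Define
$$r_i=\max\{s_i,L^{-1/2}\},\qquad\tau_j=\max_{l>j}4^{l-j}r_l\quad(0\le j<k).$$
Note that $r_{i+1}\le2r_i$.

**Lemma 10.** *If $j<k$ and $\tau_j\le1/8$, then $\operatorname{dist}(v,H_j)\le171\,\varepsilon\tau_j$.*

*Proof.* Write $\tau=\tau_j$, so that $r_l\le4^{j-l}\tau$ for $l>j$. Fix $i>j$. Then $|w_i|\le\sum_{l\ge i}s_l\le\tau/3\le1/24$, and
$$|w_i|\max\{|w_i|,L^{-1/2}\}\le\sum_{l\ge i}s_lr_l\le s_i\tau\sum_{l\ge i}2^{l-i}4^{j-l}\le2s_i\tau4^{j-i}.$$
Lemma 6 gives $|\langle w_i,v\rangle|\le256\,\varepsilon s_i\tau4^{j-i}$. With $v_i=\langle v,e_i\rangle$, it follows from (2) that
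$$|v_i|\le256\,\varepsilon\tau4^{j-i}+\frac12\sum_{l>i}2^{l-i}|v_l|.$$
Downward induction on $i$ yields $|v_i|\le512\,\varepsilon\tau4^{j-i}$. Summing over $i>j$ proves the claim. ∎

**Lemma 11.** *Assume (A) and $R=\min\{\varepsilon n,L\}\ge1$. Suppose the mechanism has error $\alpha$ on integer sums, and let $q=\lfloor2\alpha\rfloor+1$. Then $R^{2^{-k}}\le C_0\varepsilon q$ for an absolute constant $C_0$.*

*Proof.* If $q>n$, then $R^{2^{-k}}\le R\le\varepsilon q$. So assume $q\le n$.

For every integer $m\in[q,n]$, the decoder distinguishes $Y_0$ from $Y_m$, so their total variation distance is at least $1/3$. Consecutive sums have distance at most $2\varepsilon$. Also, the distance between $Y_0$ and $Y_m$ is at most $\operatorname{dist}(mv,\Lambda)/\sqrt{2\pi}$. Therefore
$$\varepsilon q\ge1/6,\qquad\operatorname{dist}(mv,\Lambda)>0.8\quad\text{for all integers }m\in[q,n].\tag{3}$$
For $0\le j\le k$, put
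$$T_j=\prod_{i\le j}\lceil2^i/s_i\rceil,\qquad U_j=400\,\varepsilon qT_j\ge66.$$

*Step 1: if $U_j<R$, then $j<k$ and $\tau_j\ge1/U_j$.*

By subtracting integer multiples of $b_j,\dots,b_1$ in turn, any point of $H_j$ can be moved into the box $\{\sum_{i\le j}t_ie_i:0\le t_i<1/s_i\}$. Cut this box into $T_j$ cells whose $i$th side is at most $2^{-i}$. Each cell has diameter at most $1/\sqrt3$.

Let $v'$ be the orthogonal projection of $v$ onto $H_j$. Two of the points $aqv'$, for $a=0,\dots,T_j$, are moved into the same cell. Taking their difference gives an integer $m\in[q,qT_j]$ with
$$\operatorname{dist}(mv,\Lambda)^2\le1/3+m^2\operatorname{dist}(v,H_j)^2.$$
Since $U_j<R\le\varepsilon n$, we have $m\le n$. By (3), it follows that $qT_j\operatorname{dist}(v,H_j)>1/2$. In particular $j<k$. By Lemma 10, either $\tau_j>1/8$ or $\tau_j>1/(342\,\varepsilon qT_j)$. Each alternative implies $\tau_j\ge1/U_j$.

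*Step 2: if $U_j<R$, then there is an $i$ with $j<i\le k$ and*
$$\min\{R,U_i\}\le64^{i^2}U_j^{2^{i-j}}.\tag{4}$$

By Step 1, some $i>j$ satisfies $4^{i-j}r_i\ge1/U_j$. Put $d=i-j$. Then $r_l\ge8^{-d}/U_j$ for all $j<l\le i$.

If $L^{-1/2}\ge8^{-d}/U_j$, then $R\le L\le64^dU_j^2$, and (4) holds. Otherwise $s_l=r_l$ for all these $l$, so
$$\lceil2^l/s_l\rceil\le2^{l+1}8^dU_j\le32^iU_j.$$
Hence $U_i\le32^{id}U_j^{d+1}$, and (4) follows from $d+1\le2^d$.

*Step 3: iteration.*

Inequality (4) can be written as
$$2^{-i}\ln\min\{R,U_i\}\le2^{-j}\ln U_j+i^22^{-i}\ln64.$$
Start at $j=0$ and apply Step 2 as long as $U_j<R$. The indices increase, so we stop at some $i\le k$ with $U_i\ge R$. Since $\sum_{l\ge1}l^22^{-l}=6$,
$$2^{-k}\ln R\le2^{-i}\ln R\le\ln U_0+6\ln64.$$
As $U_0=400\,\varepsilon q$, the lemma follows. ∎

### 4.3 Putting Things Together

*Proof of Theorem 3.* Lemma 7 and Corollary 9 give both upper bounds.

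For the lower bound, note first that $\alpha\ge1/2$. Otherwise the sets $\{y:|D(y)-x|\le\alpha\}$ for $x=0,1,2$ would be disjoint. By privacy, their total probability under $Y_1$ would be at least $\frac23+2\big(\frac2{3e}-e^{-9}\big)>1$, which is impossible.

Thus $q\le2\alpha+1\le4\alpha$, and Lemma 11 gives $\alpha\ge R^{2^{-k}}/(4C_0\varepsilon)$. ∎

## 5 The Low Privacy Regime

For exponentially small mean squared error, large decoding errors must be exponentially rare. We achieve this by refining the cascade with a code, obtained by the usual random coding argument.

**Lemma 12.** *Let $m\ge16$ and $Q=e^{m/3}$. There is an $\omega\in[0,Q]^m$ such that $\operatorname{dist}(t\omega,\mathbb Z^m)\ge0.03\sqrt m$ whenever $1/Q\le|t|\le2Q$.*

*Proof.* Choose $\omega$ uniformly at random. For fixed $t\ge1/Q$, the coordinates of $t\omega\bmod1$ are independent, with densities at most 2. A ball of radius $0.04\sqrt m$ has volume at most $(0.04\sqrt{2\pi e})^m$. Hence
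$$\Pr[\operatorname{dist}(t\omega,\mathbb Z^m)\le0.04\sqrt m]\le(0.08\sqrt{2\pi e})^m\le e^{-m}.$$
A grid of spacing $1/(100Q)$ in $[1/Q,2Q]$ has at most $200Q^2$ points, and $200Q^2e^{-m}<1$. So some $\omega$ avoids this event at every grid point. Moving $t$ to the nearest grid point moves $t\omega$ by at most $0.01\sqrt m$. Negative $t$ follow by symmetry. ∎

*Proof of Theorem 4.* **Upper bound.** Run the cascade with privacy parameters $(1,0)$ and dimension $\lceil\log_2\log_2n\rceil$. Its privacy loss is at most $1/2\le\varepsilon/2$, and its estimate $\tilde x$ satisfies $\mathbb E|\tilde x-x|^4=O(1)$. Let $m=\lfloor\varepsilon/40000\rfloor$. If $m<16$, this estimate is already good enough.

Otherwise take $\omega$ from Lemma 12, and also release
$$Y'=(x\omega+g/400)\bmod1,\qquad g\sim N(0,I_m).$$
By the second bound in Lemma 5, this adds privacy loss at most $20000m\le\varepsilon/2$. Output the least $\hat x\in[\tilde x-Q,\tilde x+Q]$ that minimizes $\operatorname{dist}(\hat x\omega-Y',\mathbb Z^m)$.

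Suppose that $|\tilde x-x|\le Q$ and $|g|<6\sqrt m$. Then $|\hat x-x|\le2Q$ and
$$\operatorname{dist}((\hat x-x)\omega,\mathbb Z^m)\le2|g|/400<0.03\sqrt m,$$
so $|\hat x-x|<1/Q$. Moreover, $\Pr[|g|\ge6\sqrt m]\le e^{-12m}\le Q^{-4}$. Finally, if $|\tilde x-x|>Q$, then $|\hat x-x|\le2|\tilde x-x|$. These three cases give
$$\mathbb E(\hat x-x)^2\le Q^{-2}+4Q^2\cdot Q^{-4}+4Q^{-2}\,\mathbb E|\tilde x-x|^4=O(e^{-2m/3}).$$

**Lower bound.** Take a mechanism of dimension $k$ in lattice form, with mean squared error $V\le Ce^{-c\varepsilon}$. Let $S=\{y:\operatorname{dist}(y,\Lambda)\le2\sqrt k\}$. Then $\Pr[Y_0\in S]\ge3/4$, so $\Pr[Y_x\in S]\ge e^{-\varepsilon-1}$ for $x\in[0,1]$.

Let $z(x)$ be the lexicographically first shortest vector of $xv+\Lambda$. The event $Y_x\in S$ requires $|g|\ge|z(x)|-2\sqrt k$. Gaussian concentration then gives $|z(x)|\le3\sqrt k+\sqrt{2\varepsilon+2}$, and so $|z(x)|^2\le22k+4\varepsilon$.

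Now let $x$ be uniform on $[0,1]$. The release is a function of $z(x)+g$. Gaussians maximize entropy for a given second moment, so
$$-\tfrac12\ln(2\pi eV)\le I(x;Y_x)\le\tfrac k2\ln(23+4\varepsilon/k).$$
Thus $k\ln(23+4\varepsilon/k)\ge c\varepsilon-\ln(2\pi eC)$. Since $k\ge1$ and $t\ln(23+4/t)\to0$ as $t\to0$, we get $k=\Omega(\varepsilon)$.

By Markov's inequality, the mechanism also has error $\sqrt{3C}$. Lemma 11 gives $(\varepsilon n)^{2^{-k}}=O(\varepsilon)$. Hence $\log_2\log_2n\le k+O(\varepsilon)=O(k)$. ∎

## 6 Conclusion

The jumps in Laplace and Arete noise are forced by addition on the real line. With modular addition, Gaussian shares give pure differential privacy, with error $O(1/\varepsilon)$ for small $\varepsilon$ and $e^{-\Omega(\varepsilon)}$ for large $\varepsilon$. In both regimes we have determined the order of the number of coordinates required.

We do not know the best exponent $c$ in Theorem 4. In particular, it remains open whether Gaussian noise on a torus of large dimension can attain the Staircase exponent $2/3$.

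## Appendix A. Applications

Aggregation systems such as Prio (Corrigan-Gibbs and Boneh, 2017) can check that a message belongs to a prescribed set without learning the message. We show that the cascade is compatible with a strict check of this kind.

Let $\varepsilon\le1$, $\delta=0$, $R=\varepsilon n\ge9$ and $k=\lceil\log_2\log_2R\rceil$. Put $\gamma_j=\sigma_j/\sqrt n$ and $B_j=80\gamma_j\ln n$. Call a message *valid* if it equals $\big((\varepsilon x_i+\eta_j)\bmod M_j\big)_{j\le k}$ for some $x_i\in[0,1]$ and $|\eta_j|\le B_j$. Honest users draw the $\eta_j$ independently from $N(0,\gamma_j^2)$, conditioned on $|\eta_j|\le B_j$.

**Corollary 13.** *The sum of the messages of any fixed set of at least $2n/3$ honest users is $\varepsilon$-differentially private. If a fixed set of $t\le\sqrt n/\ln n$ users submits arbitrary valid messages and the other users are honest, the root mean squared error is at most $t+O(1/\varepsilon)$.*

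*Proof.* Let $h\ge2n/3$ be the number of honest users. Without truncation, Lemma 5 bounds the total privacy loss by $(n/h)\varepsilon/2\le3\varepsilon/4$.

To account for truncation, fix a coordinate and drop its index. Let $Z$ be the sum of $h$ untruncated shares, with wrapped density $F$. Let $\mathcal E$ be the event that all these shares lie in $[-B,B]$. The wrapped density of the truncated sum is
$$F(y)\Pr[\mathcal E\mid Z\equiv y]/\Pr[\mathcal E],$$
where congruence is modulo $M$. Completing the square and applying Lemma 5 gives
$$\mathbb E[e^{\lambda Z}\mid Z\equiv y]=e^{\lambda^2h\gamma^2/2}\,\frac{F(y-\lambda h\gamma^2)}{F(y)}\le e^{\lambda^2h\gamma^2/2+|\lambda|M/2}.$$
Given $Z$, each share $\eta$ has law $N(Z/h,\gamma^2(1-1/h))$. Hence
$$\mathbb E[e^{\lambda\eta}\mid Z\equiv y]\le e^{\lambda^2\gamma^2/2+|\lambda|M/(2h)}.$$
We have $M/\sigma\le2^{k+5}\sqrt R\le64\sqrt n\log_2n$, so $M/(2h)\le70\gamma\ln n$. A Chernoff bound and a union bound now show that, for every $y$,
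$$\Pr[\mathcal E\mid Z\equiv y]\ge1-2ne^{-50\ln^2n}\ge1-n^{-4}.$$
Over all coordinates, truncation therefore adds at most $2kn^{-4}\le1/n\le\varepsilon/9$ to the privacy loss.

For accuracy, truncating a centered Gaussian symmetrically can only decrease $\mathbb E e^{\lambda\eta}=\mathbb E\cosh(\lambda\eta)$. So the honest noise in coordinate $j$ exceeds $u\sigma_j$ in absolute value with probability at most $2e^{-u^2/2}$. The dishonest users add at most $tB_j\le80\sigma_j$. By Corollary 9, the estimate has root mean squared distance $O(1/\varepsilon)$ from the sum of the submitted inputs. That sum is within $t$ of the true sum. ∎

By comparison, Proposition 1 shows that variance $O(1/\varepsilon^2)$ on the real line requires shares of size $\Omega(\ln L/\varepsilon)$ as $L\to\infty$. Any range check must let every user submit a share of that size.

## Appendix B. Basic Facts

**Differential privacy.** We write $\varepsilon$-differential privacy, or pure privacy, for the case $\delta=0$. The parameters of independent releases add.

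For additive noise, the privacy condition is invariant under translation. Iterating it gives *group privacy*: for every integer $m\ge1$,
$$\Pr[Y_{x\pm m}\in S]\ge e^{-m\varepsilon}\Pr[Y_x\in S]-\delta\sum_{i\ge1}e^{-i\varepsilon}\ge e^{-m\varepsilon}\Pr[Y_x\in S]-e^{-L}.$$
Releases for neighboring sums have total variation distance at most $1-e^{-\varepsilon}+\delta\le\varepsilon+\delta$.

**Gaussian variables.** For $\xi\sim N(0,1)$, $g\sim N(0,I_k)$ and $u\ge0$, each of
$$\Pr[|\xi|\ge u],\qquad\mathbb E(\xi-u)_+,\qquad\Pr[|g|\ge\sqrt k+u]$$
is at most $e^{-u^2/2}$. The total variation distance between $g$ and $g+z$ is at most $|z|/\sqrt{2\pi}$.

## Appendix C. Omitted Proof

*Proof of Proposition 1.* We may assume $\delta>0$, since pure privacy implies $(\varepsilon,\delta)$-privacy for every $\delta$. Center the shares, so that they lie in $[-2B,2B]$, and let $V=\operatorname{Var}[Z]$. Any median of $Z$ is then at least $-\sqrt V$.

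Let $m=\lfloor L/(2\varepsilon)\rfloor$, so that $3L/8\le\varepsilon m\le L/2$. Group privacy gives
$$\Pr[Z\ge m-\sqrt V]\ge\tfrac12e^{-L/2}-e^{-L}\ge e^{-L}.$$
Applying $e^y\le1+y+y^2e^{|y|}/2$ to each share gives $\mathbb Ee^{8\varepsilon Z}\le\exp(32\varepsilon^2Ve^{16\varepsilon B})$. By Markov's inequality,
$$-L\le-3L+8\varepsilon\sqrt V+32\varepsilon^2Ve^{16\varepsilon B}.$$
Since $8\varepsilon\sqrt V\le4+4\varepsilon^2V$, we conclude that $L\le2L-4\le36\varepsilon^2Ve^{16\varepsilon B}$. ∎
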